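\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\Large Correlation Conditions for Combining Dependent Approximate $p$-Values, within and beyond the Cram\'er Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Xue (2026) approximate the null tail of a heavy-tailed combination of $d$ approximate $p$-values by assuming accurate marginal tails and negligible pairwise joint tails. We give an inequality that contains their theorem, and use it to remove both assumptions for statistics controlled by sums of independent observations. For instance, take one-sided tests based on $n$ observations with subexponential coordinates, combined by the Cauchy or harmonic-mean rule at a level $\alpha\to0$ with $\log d\le\alpha^{-o(1)}$. Suppose that the absolute correlations stay away from one, and that all but $\alpha^{-o(1)}$ per test are at most $(1-\eps)\log(1/\alpha)/\log(d/\alpha)$. If $\log^3(d/\alpha)=o\{n\log^2(1/\alpha)\}$, the null tail is equivalent to the sum of the true marginal tails, which we evaluate. For $d$ polynomial in $1/\alpha$, this range is $\log(d/\alpha)=o(n)$, far past the point where normal approximation fails. Examples with power transformations show that neither the correlation threshold nor this range can be enlarged in general. For nonnegative transformations and $\log(d/\alpha)=o(n^{1/3})$, we drop the correlation conditions too: the tail then matches that of the Gaussian model with the same covariance, up to a factor $1+o(1)$ and a term $o(\alpha)$.
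\end{abstract}

\noindent\textbf{Keywords:} Combination test; Hypercontractivity; Lindeberg method; Moderate deviation.

\section{Introduction}

Heavy-tailed transformations are a standard way to merge dependent $p$-values into one global test. Examples include the Cauchy combination test \citep{LX}, the harmonic mean $p$-value \citep{Wilson}, generalized means \citep{VW}, and the half-Cauchy test \citep{LMP}. Each rejects when
\[
T=\sum_{i=1}^d w_ih(P_i)
\]
exceeds a threshold $t$, where $h$ is decreasing and the weights sum to one. Their asymptotic calibration rests on the relation
\begin{equation}\label{eq:goal}
\Pr(T>t)\sim Q:=\sum_{i=1}^d h^{-1}(t/w_i).
\end{equation}

Most theory for \eqref{eq:goal} concerns exactly uniform $p$-values. \citet{LX} and \citet{FCPT} assume pairwise normality, while \citet{Long} and \citet{GJW} restrict the pairwise joint tails. For fixed $d$, \citet{GMWW} and \citet{CGSS} allow tail dependence. \citet{Ota} studies a fixed level in the equicorrelated Gaussian model and shows how the common factor distorts the size as $d$ grows.

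In practice the component $p$-values usually come from limit theorems. \citet[Theorem~1]{YX} proved \eqref{eq:goal} in this setting under two hypotheses: uniformly small relative error in every marginal tail, and a bound on every pairwise joint tail. Three limitations remain. The pairwise bound forces $d=o(\sqrt t)$ for the Cauchy and harmonic-mean rules, even under independence. For non-Gaussian sums, that bound is assumed and not derived. Finally, for means of $n$ skewed observations, the marginal hypothesis confines the result to the Cram\'er range $\log(dt)=o(n^{1/3})$.

The same range appears in large-scale testing \citep{FHY,LS} and in recent work on maxima. Within it, \citet{QCS} give conditions under which the union bound is asymptotically exact for self-normalized sums. Building on \citet{CCKK}, \citet{CC} obtain relative Gaussian approximations over rectangles for arbitrary correlation matrices, and extend them to polyhedra. At level $\alpha$ they need $\log(nd/\alpha)=o(n^{1/3})$ for bounded data, with a logarithmic loss for subexponential data. For skewed data, an approximation with vanishing relative error cannot go further, because it already fails for one coordinate.

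Our first contribution (Theorem~\ref{thm:general}) is an elementary inequality that compares $\Pr(T>t)$ with the sum of the \emph{true} marginal tails. It holds for all weights, marginals and dependence structures, and it implies the theorem of Yang and Xue.

Our second and main contribution (Theorem~\ref{thm:main}) bounds the remainder in that inequality without any assumption on joint tails or marginal accuracy. It applies to $p$-values dominated by sums of independent vectors, under marginal moment conditions and bounds on correlations. The remainder is polynomially smaller than $Q$ in the Gaussian model, so a comparison with that model may lose any subpolynomial factor. Such a comparison survives long after normal approximation has broken down. For the Cauchy and harmonic-mean rules with absolute correlations at most $\rho_0$, we allow $d=O(t^\eta)$ for every $\eta<(1-\rho_0)/\rho_0$, and $\log t=o(n)$ for subexponential sample means. Two examples with power transformations show that the exponent and the range cannot be improved in general.

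Our third contribution is explicit theory for common statistics. For weighted sums satisfying the conditions of Theorem~\ref{thm:main}, we compute the size distortion caused by normal calibration, which yields a necessary and sufficient condition for \eqref{eq:goal}. In the Cram\'er range we also treat chi-square statistics and, in polynomial dimension, self-normalized sums with three moments. For subexponential sums in that range and nonnegative transformations, Theorem~\ref{thm:univ} reduces the tail to its Gaussian counterpart with no condition on the dependence among coordinates.

Section~2 fixes notation. Section~3 gives the two general theorems and the examples, Section~4 gives the applications, and Section~5 concludes. All proofs are in the appendix.

\section{Preliminaries}

Every object may depend on $n$, and limits are taken as $n\to\infty$. Let $d\ge2$, $w_i>0$ and $\sum_iw_i=1$. Let $h$ be continuous and decreasing with $h(0+)=\infty$, and let $q=h^{-1}$ be its inverse at large arguments. Write
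\[
X_i=h(P_i),\qquad Y_i=w_iX_i,\qquad T=\sum_{i=1}^dY_i,\qquad
\Lambda(u)=\sum_{i=1}^d\Pr(Y_i>u).
\]
The $X_i$ are assumed finite almost surely. The nominal level is $Q=\sum_iq(t/w_i)$, and $\Lambda(t)=Q$ when the $P_i$ are uniform. We write $\bar\Phi=1-\Phi$ and $E[X;B]=E(X\one_B)$. Positive constants $c,C$ may change between lines.

For comparison we record the hypotheses of \citet{YX}. They take $c_w/d<w_i<C_w/d$, $\delta_n\to0$, $t\delta_n\to\infty$, and $I_n=(t\delta_n/K_0,K_0dt)$ with $K_0>\max(C_w,2/c_w)$. Uniformly in the indices, they require the following.
\begin{itemize}
\item[(A0)] $\sup_{a\in[1/C_w,1/c_w]}q(at)=O(Q)$ and $q\{(1\pm\delta_n)t/w_i\}\sim q(t/w_i)$.
\item[(A1)] $\Pr(X_i>u)\sim q(u)$ uniformly in $u\in I_n$.
\item[(A2)] $d^2\Pr(X_i>u,|X_j|>v)=o\{q(u)\wedge q(v)\}$ uniformly in $u,v\in I_n$, for $i\ne j$.
\end{itemize}

We call $h$ \emph{standard} if it is one of
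\[
h_r(p)=p^{-r}\ \ (r>0\text{ fixed}),\qquad h_{HC}(p)=\cot(\pi p/2),\qquad h_C(p)=\cot(\pi p).
\]
Set $r=1$ for the last two, and let $\gamma=1/r$. Then $Q\asymp\sum_i(w_i/t)^\gamma$, and $q\{(1\pm\delta)u\}=q(u)\{1+O(\delta)\}$ uniformly for large $u$ and small $\delta$. Three scales govern our results:
\[
\tau=\min(t,1/Q),\qquad z=\sqrt{\log(d\tau)},\qquad \rho^*=\frac{\log\tau}{\log(d\tau)}.
\]
For $r\ge1$, $\tau\asymp1/Q$ is the reciprocal of the level. For $r<1$, $\tau=t$. From Section~3.2 onward we work in the following regime.
\begin{itemize}
\item[(B0)] The transformation is standard, $\tau\to\infty$, and $\log d\le\tau^{o(1)}$. If $r<1$, then also $d\le\tau^{O(1)}$.
\end{itemize}
Since $\sum_iw_i^\gamma$ lies between $1$ and $d^{1-\gamma}$, Condition (B0) gives
\begin{equation}\label{eq:scales}
z\le\tau^{o(1)},\qquad \log(dt)=O(z^2),\qquad \tau^{-O(1)}\le Q\le1/\tau .
\end{equation}

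\section{Main Results}

Section~3.1 isolates a remainder that measures the effect of dependence. Section~3.2 bounds it in terms of correlations.

\subsection{A General Theory}

Let $A_i=\sum_{j\ne i}|Y_j|$ and define
\[
R(\delta)=\sum_{i=1}^dE\big[\min(Y_i^+/t,1);\ A_i>\delta t,\ \max(T,Y_i)>t\big].
\]
Condition (A2) charges each pair of large components separately. The remainder $R(\delta)$ charges each component at most once, and only when the weighted sum of the others is large.

\begin{theorem}[General tail approximation]\label{thm:general}
For arbitrary real random variables $Y_1,\ldots,Y_d$, every $t>0$ and every $\delta\in(0,1)$,
\begin{equation}\label{eq:sandwich}
\Lambda\{(1+\delta)t\}-R(\delta)\le\Pr(T>t)\le\Lambda\{(1-\delta)t\}+R(\delta).
\end{equation}
Hence \eqref{eq:goal} holds whenever $\Lambda\{(1\pm\delta_n)t\}\sim Q$ and $R(\delta_n)=o(Q)$ for some sequence $\delta_n\in(0,1)$. The hypotheses (A0)--(A2) of Yang and Xue imply both conditions.
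\end{theorem}

Marginal accuracy is thus needed only in aggregate and only near $t$. If it fails, \eqref{eq:sandwich} still describes the tail through $\Lambda$. The work lies in bounding $R(\delta)$ when (A2) is false.

\subsection{Sufficient Conditions via Correlations}

Attach to the $i$-th test a nonempty block $\cA_i$ of \emph{scores}. The blocks are disjoint, with union $\cA$, and
\[
V_a=\sum_{j=1}^n\zeta_{aj},\qquad \operatorname{Var}(V_a)=1\qquad(a\in\cA).
\]
The vectors $\zeta_j=(\zeta_{aj})_{a\in\cA}$ are centered and independent across $j$. Their coordinates may be dependent. For a statistic $S_i$ that is itself a sum, one can take the scores $S_i$ and $-S_i$. Suppose that there are a fixed $\eps\in(0,1)$ and a sequence $1\le M\le\tau^{o(1)}$ with the following properties.

\begin{itemize}
\item[(B1)] Each block has at most $M$ elements. Outside an event of probability $O\{Q/(d\tau)\}$,
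\[
|X_i|\le M\max_{a\in\cA_i}\exp\{r(V_a^+)^2/2\}\qquad\text{for all }i.
\]
\end{itemize}
This is a one-sided bound with subpolynomial slack. In polynomial dimension it tolerates an error $o(z)$ in linearizing a statistic, whereas an error of order $1/z$ can already destroy (A1).

\begin{itemize}
\item[(B2)] For every fixed $K>0$, $\max_{a,j}Ee^{Kz|\zeta_{aj}|}\le2$ for large $n$, and
\[
\Delta(K):=z^3\max_a\sum_{j=1}^nE\big(|\zeta_{aj}|^3e^{Kz|\zeta_{aj}|}\big)=o(\log\tau).
\]
\item[(B3)] Scores in different blocks have correlation at most $1-\eps$. Each score has correlation greater than $(1-\eps)\rho^*$ with at most $M$ other scores.
\end{itemize}
Condition (B2) involves only one-dimensional distributions, and (B3) involves only the covariance matrix, which may be singular.

\begin{theorem}[Tail approximation via correlations]\label{thm:main}
Assume (B0)--(B3), with arbitrary positive weights summing to one. There is a constant $c>0$ such that $\delta=\tau^{-c}$ satisfies $R(\delta)\le\delta Q$ for all large $n$. Consequently,
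\begin{equation}\label{eq:main}
\Lambda\{(1+\delta)t\}-\delta Q\le\Pr(T>t)\le\Lambda\{(1-\delta)t\}+\delta Q .
\end{equation}
In particular, \eqref{eq:goal} holds if $\Lambda(t')\sim Q$ whenever $t'\sim t$. If the $P_i$ are uniform, then $\Pr(T>t)=Q\{1+O(\tau^{-c})\}$.
\end{theorem}

Suppose that all correlations between blocks are at most $\rho_0\in(0,1)$ and that $d=O(\tau^\eta)$. Then (B3) holds when $\eta<(1-\rho_0)/\rho_0$. For $r=1$, the rate condition in Section~4.1 of \citet{YX} is equivalent to $\eta<(1-\rho_0^2)/(\sqrt2+\sqrt5\rho_0)^2$, and it accompanies assumptions on the finite-sample marginal and joint tails. Table~\ref{tab} compares the two bounds. Theorem~\ref{thm:main} also covers $r<1$ with diverging $d$, which (A0) excludes.

\begin{table}[ht]
\centering
\caption{Supremum of the admissible exponents $\eta$ in $d=O(t^\eta)$, for $r=1$.}\label{tab}
\begin{tabular}{lcccc}
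\toprule
Correlation bound $\rho_0$ & 0.1 & 0.2 & 0.5 & 0.9\\
\midrule
\citet{YX} & 0.369 & 0.277 & 0.117 & 0.016\\
Theorem~\ref{thm:main} & 9 & 4 & 1 & 0.111\\
\bottomrule
\end{tabular}
\end{table}

If the correlation matrix has bounded spectral norm, each row has $O\{(\rho^*)^{-2}\}\le\tau^{o(1)}$ entries above $(1-\eps)\rho^*$. The second part of (B3) is then automatic. For autoregressive correlations, for example, $d$ may grow faster than every power of $t$.

The next two examples mark the limits of the theorem. The first uses the common-factor mechanism that \citet{Ota} analyzed at a fixed level. It shows that $(1-\eps)\rho^*$ cannot be replaced by $(1+\eps)\rho^*$ in (B3).

\begin{example}[Correlation above the threshold]\label{ex:rho}
Let $Z_1,\ldots,Z_d$ be jointly normal and standardized, with a fixed common correlation $\rho\in(0,1)$. Take $P_i=\bar\Phi(Z_i)$, $h=h_r$ and $w_i=1/d$. If $\tau\to\infty$ and $\rho^*$ converges to a limit in $(0,\rho)$, then $\Pr(T>t)/Q$ tends to $0$ for $r>1$, has lower limit at least $1/\rho$ for $r=1$, and tends to $\infty$ for $r<1$.
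\end{example}

For subexponential sample means in polynomial dimension, (B2) holds when $\log(d\tau)=o(n)$. Past this range, correlations no longer suffice, even with exact $p$-values.

\begin{example}[Uncorrelated statistics at exponential scale]\label{ex:n}
Let $S_i=n^{-1/2}\sum_jN_{0j}N_{ij}$, where all the $N_{ij}$, $i\ge0$, are independent standard normal variables. The $S_i$ are uncorrelated. Use their exact one-sided $p$-values, equal weights, and $h_r$ with $r>1$. For every $a>0$ there are sequences $d,t$ with $\tau\to\infty$, $d\le\tau^{O(1)}$ and $\log(d\tau)\le a^2n$ for which $\Pr(T>t)=o(Q)$.
\end{example}

\section{Explicit Rates under Asymptotic Calibration}

Let $\varrho_{ik}$ be the absolute correlation between the sums underlying tests $i$ and $k$. For vector-valued sums, let it be their largest canonical correlation. The corollaries below use the following condition.
\begin{itemize}
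\item[(B4)] The weights satisfy $\min_iw_i\ge d^{-O(1)}$. For some fixed $\eps\in(0,1)$,
\[
\max_{i\ne k}\varrho_{ik}\le1-\eps,\qquad \max_i\#\{k:\varrho_{ik}>(1-\eps)\rho^*\}\le\tau^{o(1)}.
\]
\end{itemize}

\subsection{Weighted Sums}

Let $S_i=\sum_{j=1}^nb_{ij}\xi_{ij}$, with deterministic coefficients satisfying $\sum_jb_{ij}^2=1$, and put $L=\max_{i,j}|b_{ij}|$. We use the moment condition of \citet[Section~4.2]{YX}, without requiring identical distributions.
\begin{itemize}
\item[(B5)] The vectors $(\xi_{ij})_{i\le d}$ are independent across $j$. Their coordinates have mean zero and variance one, and $Ee^{\lambda_0|\xi_{ij}|}\le C_0$ for fixed $\lambda_0,C_0>0$.
\end{itemize}
Define the Cram\'er correction $\Gamma_i(x)=x^2/2-\sup_\theta(\theta x-\log Ee^{\theta S_i})$ and the skewness $\kappa_i=ES_i^3=O(L)$. The next lemma is classical \citep[Chapter~VIII]{Petrov}.

\begin{lemma}\label{lem:cramer}
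Under (B5), uniformly in $i$ as $x\to\infty$ and $xL\to0$,
\[
\Pr(S_i>x)\sim\bar\Phi(x)e^{\Gamma_i(x)},\qquad
\Gamma_i(x)=\kappa_ix^3/6+O(x^4L^2),\qquad \Gamma_i'(x)=O(x^2L).
\]
\end{lemma}

\begin{corollary}[Weighted sums]\label{cor:sums}
Assume (B0), (B4), (B5), and
\begin{equation}\label{eq:range}
z^3L=o(\log\tau).
\end{equation}
\begin{itemize}
\item[(a)] Let $P_i=\bar\Phi(S_i)$, and define $x_i$ by $\bar\Phi(x_i)=q(t/w_i)$. Then
\[
\frac{\Pr(T>t)}{Q}\sim\sum_{i=1}^d\frac{q(t/w_i)}{Q}\,e^{\Gamma_i(x_i)} .
\]
Thus \eqref{eq:goal} holds if and only if this weighted average tends to one. It does so if $z^3L\to0$, or if all $\kappa_i=0$ and $z^2L\to0$.
\item[(b)] If each $S_i$ has a continuous distribution function $F_i$ and $P_i=1-F_i(S_i)$, then $\Pr(T>t)=Q\{1+O(\tau^{-c})\}$ for some $c>0$.
\end{itemize}
\end{corollary}

For sample means in polynomial dimension, \eqref{eq:range} reads $\log(d\tau)=o(n)$. Throughout that range, any first-order size distortion comes from the marginal calibration, and exact calibration removes it.

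The range \eqref{eq:range} is also optimal in order when $\log\tau=o(z^2)$. Take means of independent, identically distributed variables with third moment $\kappa>0$, equal weights, normal calibration and $r\ge1$. If $z^3/\sqrt n\sim K\log\tau$, Lemma~\ref{lem:cramer} gives $\Lambda(2t)=\tau^{-1+\sqrt2\kappa K/3+o(1)}$. This diverges for large $K$, so \eqref{eq:main} fails.

Without (B4), Example~\ref{ex:rho} shows that \eqref{eq:goal} can be false. In the Cram\'er range, the covariance matrix still determines the tail.

\begin{theorem}[Unrestricted dependence]\label{thm:univ}
Assume (B0), (B5) and $z^3L\to0$. Let $P_i=\bar\Phi(S_i)$, and let $h$ be $h_r$ or $h_{HC}$. Let $T^*$ be the same statistic computed from a centered Gaussian vector with the covariance of $(S_1,\ldots,S_d)$. For every fixed $K$,
\[
\Pr(T>t)=\{1+o(1)\}\Pr(T^*>t)+O(\tau^{-K}).
\]
Hence \eqref{eq:goal} holds for $T$ if and only if it holds for $T^*$. If $d\le\tau^{O(1)}$, then $\Pr(T>t)\sim\Pr(T^*>t)$.
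\end{theorem}

The weights and the dependence among coordinates are arbitrary here. The condition $z^3L\to0$ cannot be relaxed to $z^3L=O(1)$. Indeed, for the skewed means above with $z^3\asymp\sqrt n$, Corollary~\ref{cor:sums}(a) keeps the ratio of the two tails away from one.

\subsection{Self-Normalized and Chi-Square Statistics}

The slack in (B1) accommodates nonlinear statistics. In both corollaries, the observations $(\xi_{ij})_{i\le d}$ are centered, independent and identically distributed across $j=1,\ldots,n$.

\begin{corollary}[Self-normalized sums]\label{cor:self}
Suppose that $E\xi_{ij}^2=1$ and $E|\xi_{ij}|^3\le C_0$. Let $\hat S_i=\sum_j\xi_{ij}/(\sum_j\xi_{ij}^2)^{1/2}$, with $0/0=0$, and let $P_i=\bar\Phi(\hat S_i)$. If (B0) and (B4) hold, $d\le\tau^{O(1)}$, and $\log\tau=o(n^{1/3})$, then \eqref{eq:goal} holds.
\end{corollary}

\begin{corollary}[Chi-square statistics]\label{cor:chi}
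Fix $\nu\ge1$. Suppose that $\xi_{ij}\in\mathbb R^\nu$ has identity covariance and $Ee^{\lambda_0\|\xi_{ij}\|}\le C_0$. Let $S_i=n^{-1/2}\sum_j\xi_{ij}$ and $P_i=1-F_{\chi^2_\nu}(\|S_i\|^2)$. If (B0) and (B4) hold, $h\ne h_C$, and $\log(d\tau)=o(n^{1/3})$, then \eqref{eq:goal} holds.
\end{corollary}

The case $\nu=1$ gives two-sided tests. In contrast with the chi-square result of Yang and Xue, the cross-covariance matrices need not be multiples of the identity, and no tail comparison is assumed.

\section{Conclusion}

For statistics built from independent observations, marginal moments and correlations can replace the tail assumptions of \citet{YX}. Below the correlation threshold $\rho^*$, and within the range set by (B2), dependence has no first-order effect on the tail, even where the marginal $p$-values are badly calibrated. Our asymptotic results require a vanishing level, and they do not treat dependent observations. The signed Cauchy transformation is covered by Theorems~\ref{thm:general} and~\ref{thm:main} and Corollaries~\ref{cor:sums} and~\ref{cor:self}, but not by Theorem~\ref{thm:univ} or Corollary~\ref{cor:chi}.

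\appendix

\section{Proof of Theorem~\ref{thm:general}}

Write $R(\delta)=E\mathcal R$, where $\mathcal R$ is the sum of the $d$ integrands. Suppose that $T>t$. If some $A_i\le\delta t$, then $Y_i>(1-\delta)t$. Otherwise $\mathcal R=\sum_i\min(Y_i^+/t,1)\ge1$. This proves the upper bound. For the lower bound, the events $\{Y_i>(1+\delta)t,\ A_i\le\delta t\}$ are disjoint subsets of $\{T>t\}$, and $\sum_i\Pr\{Y_i>(1+\delta)t,\ A_i>\delta t\}\le R(\delta)$.

Now assume (A0)--(A2) and take $\delta=\delta_n$. The points $(1\pm\delta)t/w_i$ eventually lie in $I_n$, so $\Lambda\{(1\pm\delta)t\}\sim Q$. Put $a=1/C_w<1$ and
\[
B=\sum_{i\ne j}\one\{X_i>at,\ |X_j|>\delta t\}.
\]
By (A2) and (A0), $EB=o\{q(at)\}=o(Q)$. If $A_i>\delta t$, then $|X_j|>\delta t$ for some $j\ne i$. Hence the terms of $\mathcal R$ with $X_i>at$ total at most $B$.

The terms with $X_i\le at$ total at most $a$, and they vanish unless $T>t$. If $T>t$, some $X_k>t$. If in addition $B=0$, then $|X_i|\le\delta t$ for all $i\ne k$, and these terms total at most $\delta$. Therefore $\mathcal R\le2B+\delta\one\{T>t\}$. The upper bound in \eqref{eq:sandwich} now gives $\Pr(T>t)=O(Q)$, and so $R(\delta)=o(Q)$. \qed

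\section{A Multiplicative Lindeberg Inequality}

Let $Z=(Z_a)$ be centered Gaussian with the covariance of $V=(V_a)$. Lindeberg's method for log-sum-exp functions is familiar from spin glasses \citep{Chatterjee,CH}, and randomized replacement was used by \citet{DZ}. The version below bounds a ratio of expectations and uses only marginal moments.

\begin{lemma}\label{lem:lind}
Let $C_1\ge1$. Let $\ell_a:\mathbb R\to\mathbb R$ and $\varphi_1,\varphi_2:(0,\infty)\to(0,\infty)$ be $C^3$ functions with
\[
|\ell_a^{(k)}|\le C_1z^k,\qquad |u^k\varphi_l^{(k)}(u)|\le C_1\varphi_l(u)\qquad(k=1,2,3).
\]
For nonempty $\mathcal B_1,\mathcal B_2\subseteq\cA$, put $B_l(x)=\sum_{a\in\mathcal B_l}e^{\ell_a(x_a)}$, and suppose that $F=\varphi_1(B_1)\varphi_2(B_2)$ is bounded. There are $K,C$, depending only on $C_1$, such that $\max_{a,j}Ee^{Kz|\zeta_{aj}|}\le2$ implies
\[
|\log EF(V)-\log EF(Z)|\le C\Delta(K).
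\]
\end{lemma}

\begin{proof}
Define probability weights $\pi_a^l(x)=\one\{a\in\mathcal B_l\}e^{\ell_a(x_a)}/B_l(x)$ and $\pi_a=(\pi_a^1+\pi_a^2)/2$. Put $\Pi_a=F\pi_a$, so that $\sum_a\Pi_a=F$. Let $\beta=C_1z$, $k_0=4C_1+2$ and $K=(k_0+1)C_1$.

Fix $x,y$ and $\theta\in[0,1]$. Let $D_l=\sum_a\pi_a^l(x)e^{\beta|y_a|}\ge1$ and $D=(D_1+D_2)/2$. Then $D_l\le2D-1\le D^2$. The ratio $B_l(x+\theta y)/B_l(x)$ lies in $[D_l^{-1},D_l]$, where the lower bound uses Jensen's inequality. Since $u\mapsto\log\varphi_l(e^u)$ is $C_1$-Lipschitz,
\begin{equation}\label{eq:stable}
e^{-\beta|y_a|}D^{-k_0}\Pi_a(x)\le\Pi_a(x+\theta y)\le e^{\beta|y_a|}D^{k_0}\Pi_a(x).
\end{equation}
At the point $x+\theta y$ we have $|\partial_\theta^kB_l|/B_l\le Cz^k(\sum_a\pi_a|y_a|^3)^{k/3}$ for $k\le3$. The chain rule and \eqref{eq:stable} give
\begin{equation}\label{eq:third}
|\partial_\theta^3F(x+\theta y)|\le Cz^3D^{k_0}\sum_a\Pi_a(x)|y_a|^3e^{\beta|y_a|}
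\le Cz^3\sum_a\Pi_a(x)|y_a|^3e^{Kz|y_a|}.
\end{equation}
The last step uses $D^{k_0}\le\sum_a\pi_a(x)e^{k_0\beta|y_a|}$ and Chebyshev's association inequality for two increasing functions of $|y_a|$.

Let $\eta_j$ be independent centered Gaussian vectors with the covariances of the $\zeta_j$. The moment hypothesis gives $K^2z^2E\zeta_{aj}^2\le2$. Hence $Ee^{Kz|\eta_{aj}|}\le C$ and $E(|\eta_{aj}|^3e^{Kz|\eta_{aj}|})\le CE|\zeta_{aj}|^3$. Independently for each $j$, let $\omega_j$ equal $\zeta_j$ with probability $u$ and $\eta_j$ otherwise. Put $W=\sum_j\omega_j$, $W^{(j)}=W-\omega_j$ and $\mathcal E(u)=EF(W)$. Then $\mathcal E$ is a positive polynomial on $[0,1]$, and
\[
\mathcal E'(u)=\sum_jE\{F(W^{(j)}+\zeta_j)-F(W^{(j)}+\eta_j)\}.
\]
Condition on $W^{(j)}$ and expand to second order. The first two moments match, so \eqref{eq:third} yields
\[
|\mathcal E'(u)|\le Cz^3\sum_{a,j}E\Pi_a(W^{(j)})\,E\big(|\zeta_{aj}|^3e^{Kz|\zeta_{aj}|}\big).
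\]
Apply the left side of \eqref{eq:stable} with $y=\omega_j$. By Jensen's inequality,
\[
E\Pi_a(x+\omega_j)\ge\Pi_a(x)\exp(-\beta E|\omega_{aj}|-k_0\log ED)\ge c\,\Pi_a(x).
\]
Thus $E\Pi_a(W^{(j)})\le CE\Pi_a(W)$. Summing over $j$ and then over $a$ gives $|\mathcal E'|\le C\Delta(K)\mathcal E$. Integrate over $[0,1]$.
\end{proof}

We shall apply the lemma with $f_m(u)=u^m/(1+u^m)$. This function, and every rescaling of its argument, satisfies the condition on $\varphi_l$ with a constant depending only on $m$.

\section{Proof of Theorem~\ref{thm:main}}

We use two classical Gaussian inequalities. First, raising the correlations of a centered Gaussian vector, with variances fixed, cannot decrease the expectation of a bounded continuous supermodular function \citep{MS}. A convex function of a sum of nondecreasing functions of the coordinates is supermodular. Second, let $(Z_0,Z_1)$ be standard bivariate normal with squared correlation $(s-1)/(p-1)$, where $1<s<p$. Then $\|E\{f(Z_1)\mid Z_0\}\|_p\le\|f(Z_1)\|_s$ \citep{Nelson}.

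\begin{lemma}\label{lem:stop}
Let finitely many $Z_a$ be jointly normal and standardized, with correlations at most $\rho\in(0,1)$. Let $U_a\in[0,1]$ be a continuous nondecreasing function of $Z_a$, and put $W=\sum_aU_a$. For $p>1$, set $s=1+\rho(p-1)$ and $k=\lceil p\rceil$. For every $\kappa\in(0,1)$,
\[
E(W-3/2)^+\le\kappa\sum_a\Pr\Big(U_a>\frac1{2k}\Big)+(2k+e^{2k})\kappa^{1-p}\Big(\sum_a\|U_a\|_s\Big)^p .
\]
\end{lemma}

\begin{proof}
By the supermodular comparison, we may take $Z_a=\sqrt\rho Z_0+\sqrt{1-\rho}N_a$ with independent standard normal $Z_0$ and $N_a$. Put
\[
\mu=E(W\mid Z_0),\qquad \mu'=\sum_a\Pr\{U_a>1/(2k)\mid Z_0\}\le2k\mu .
\]
The Minkowski and Nelson inequalities give $E\mu^p\le(\sum_a\|U_a\|_s)^p$.

If $W>3/2$, then $W-U_a>1/2$ for every $a$. By conditional independence,
\[
E\{(W-3/2)^+\mid Z_0\}\le\sum_aE(U_a\mid Z_0)\Pr(W-U_a>1/2\mid Z_0)\le\mu\Pr(W>1/2\mid Z_0).
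\]
For $\mu\ge1$ this is at most $\mu^p$. For $0<\mu<1$, apply Chernoff's bound with parameter $\log(1/\mu)$ to the $[0,1]$-valued variables $2kU_a\one\{U_a\le1/(2k)\}$. It gives $\Pr(W>1/2\mid Z_0)\le\mu'+e^{2k}\mu^k$. In all cases the conditional expectation is at most $\mu'\min(\mu,1)+e^{2k}\mu^p$. Finally, separating $\mu\le\kappa$ from $\mu>\kappa$ gives $\mu'\min(\mu,1)\le\kappa\mu'+2k\kappa^{1-p}\mu^p$.
\end{proof}

Write $i(a)$ for the block containing $a$, and define
\[
v_a=t^{-1}\max\{w_{i(a)},d^{-\max(1,r)}\},\qquad g_a(x)=\min\big[1,v_a\exp\{r(x^+)^2/2\}\big].
\]
Since $\sum_iw_i^\gamma\ge\min(1,d^{1-\gamma})$, we have
\begin{equation}\label{eq:v}
\sum_av_a^\gamma\le CMQ,\qquad \sum_av_a\le\frac{2M}t,\qquad v_a\le\frac1\tau,\qquad \log\frac1{v_a}=O(z^2).
\end{equation}
For a random vector $V$, let
\[
J(V;\delta)=\sum_aE\Big[g_a(V_a);\ \sum_{b\notin\cA_{i(a)}}g_b(V_b)>\delta\Big].
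\]

\begin{lemma}\label{lem:gauss}
Under the assumptions of Theorem~\ref{thm:main}, there are $c_*,C_*>0$ such that, for all large $n$ and all $\delta\in(0,1)$, $J(Z;\delta)\le\delta^{-C_*}\tau^{-c_*}Q$.
\end{lemma}

\begin{proof}
Put $U_a=g_a(Z_a)$ and $\rho=(1-\eps)\rho^*$, so that $(d\tau)^\rho=\tau^{1-\eps}$. From $\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, we get
\begin{equation}\label{eq:U}
\Pr(U_a>u)\le(v_a/u)^\gamma\quad(u>0),\qquad EU_a^s\le\frac{s}{s-\gamma}v_a^\gamma\quad(s>\gamma).
\end{equation}

\emph{Step 1: a moment bound.} We find a bounded sequence $p>1$ and a constant $c_0>0$ such that $s=1+\rho(p-1)$ satisfies
\begin{equation}\label{eq:norm}
\Big(\sum_a\|U_a\|_s\Big)^p\le\tau^{-c_0+o(1)}Q.
\end{equation}
If $\gamma\le1$, take $p=1+\eps$. Then $s-\gamma\ge\eps\rho\ge c/z^2$ and $Q\asymp1/\tau$. By \eqref{eq:v}, \eqref{eq:U} and H\"older's inequality, the left side of \eqref{eq:norm} is at most
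\[
\tau^{o(1)}(d^{s-1}/\tau)^{p/s}=\tau^{o(1)}\tau^{-p}\tau^{(1-\eps)(p-1)p/s}\le\tau^{-1-\eps^3+o(1)}.
\]
If $\gamma>1$, then $\tau=t$, and $\rho$ is bounded below by (B0). Take $s=\gamma+z^{-2}$ and $p=1+(s-1)/\rho$. By \eqref{eq:v}, $v_a^{\gamma/s}\le Cv_a$, so the left side of \eqref{eq:norm} is at most $t^{-p+o(1)}$. Moreover,
\[
Q\ge t^{-\gamma}d^{1-\gamma}=t^{-1-(\gamma-1)/\rho^*},\qquad p\ge1+(\gamma-1)/\rho^*+\eps(\gamma-1).
\]
This proves \eqref{eq:norm} in both cases.

\emph{Step 2: weakly correlated sets.} Let $\cI\subseteq\cA$ have all pairwise correlations at most $\rho$, and put
\[
J_\cI(\delta)=\sum_{a\in\cI}E\Big[U_a;\ \sum_{b\in\cI\setminus\{a\}}U_b>\delta\Big].
\]
For $0<\theta\le\delta/4$, let $W=\sum_{a\in\cI}\min(1,U_a/\theta)$. Apply Lemma~\ref{lem:stop} to these summands with $\kappa=\tau^{-c_0/p}$. By \eqref{eq:v}--\eqref{eq:norm}, $E(W-3/2)^+\le\theta^{-C_2}\tau^{-c_1}Q$ for some constants $C_2,c_1>0$.

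On $\{W\ge2\}$, the total integrand of $J_\cI(\delta)$ is at most $W\le4(W-3/2)^+$. On $\{W<2\}$, at most one index $b\in\cI$ has $U_b\ge\theta$, and the remaining $U_a$ sum to less than $2\theta\le\delta/2$. The term of index $b$ then vanishes. The other terms vanish unless such a $b$ exists and $U_b>\delta/2$. Hence
\[
J_\cI(\delta)\le4\theta^{-C_2}\tau^{-c_1}Q+2\theta\sum_b\Pr(U_b>\delta/2).
\]
Take $\theta=\delta\tau^{-c_1/(2C_2)}/4$ and use \eqref{eq:U}. Uniformly in $\cI$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:JI}
J_\cI(\delta)\le\delta^{-C}\tau^{-c}Q.
\end{equation}

\emph{Step 3: separating the large correlations.} Call distinct $a,b$ adjacent, written $a\sim b$, if their correlation exceeds $\rho$. By (B3), all degrees are at most $M$. With $\Sigma_a=\sum_{b\ne a,\,b\not\sim a}U_b$ and $\delta'=\delta/(2M)$,
\begin{equation}\label{eq:split}
J(Z;\delta)\le\sum_aE[U_a;\Sigma_a>\delta/2]+\sum_{a\sim b,\ i(a)\ne i(b)}E[U_a;U_b>\delta'].
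\end{equation}

Independently of $Z$ and of one another, mark the indices with probability $1/(4M)$. Let $\cI$ consist of the marked indices with no marked neighbor. Two distinct nonadjacent indices both lie in $\cI$ with probability at least $2\lambda$, where $\lambda=1/(64M^2)$. Given $Z$, the ratio
\[
\one\{a\in\cI\}\sum_{b\in\cI\setminus\{a\}}U_b\big/\Sigma_a
\]
takes values in $[0,1]$ and has mean at least $2\lambda$. It is therefore at least $\lambda$ with probability at least $\lambda$. So the first sum in \eqref{eq:split} is at most $\lambda^{-1}EJ_\cI(\lambda\delta/2)$. By \eqref{eq:JI} and $M\le\tau^{o(1)}$, this has the required form.

For a pair in the second sum, $\operatorname{Var}(Z_a+Z_b)\le2(2-\eps)$. Hence $\Pr(Z_a>x,Z_b>x)\le e^{-x^2/(2-\eps)}$ for $x\ge0$. For $0<\kappa\le\delta'$, it follows that
\[
E[U_a;U_b>\delta']\le\kappa\Pr(U_b>\delta')+\Pr(U_a>\kappa,U_b>\kappa)
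\le\kappa\Big(\frac{v_b}{\delta'}\Big)^\gamma+\Big(\frac{v_a\vee v_b}{\kappa}\Big)^{\gamma(1+\eps/2)}.
\]
By \eqref{eq:v}, the second sum is at most $\tau^{o(1)}Q(\kappa\delta^{-\gamma}+\kappa^{-2\gamma}\tau^{-\gamma\eps/2})$. Taking $\kappa=\delta'\tau^{-\eps/8}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=\tau^{-c}$, with $c>0$ fixed below. If $A_i>\delta t$, then $\sum_{k\ne i}\min(1,|Y_k|/t)>\delta$. Outside the exceptional event of (B1), $\min(1,|Y_i|/t)\le M\sum_{a\in\cA_i}g_a(V_a)$ for all $i$. On that event we use $\mathcal R\le d$. Since $\delta/M\ge\delta^2$ for large $n$,
\begin{equation}\label{eq:RJ}
R(\delta)\le MJ(V;\delta^2)+O(Q/\tau).
\end{equation}

By \eqref{eq:v}, $\log g_a$ is $Cz$-Lipschitz. Convolve it with a fixed smooth, compactly supported probability density, rescaled to width $1/z$. The result $\ell_a$ satisfies $|\ell_a-\log g_a|\le C$ and $|\ell_a^{(k)}|\le Cz^k$ for $k=1,2,3$. By \eqref{eq:scales}, we can fix an integer $m$ with $\delta^{2m}\le Q/\tau$. Define
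\[
F_a(x)=e^{\ell_a(x_a)}f_m\Big(\delta^{-2}\sum_{b\notin\cA_{i(a)}}e^{\ell_b(x_b)}\Big),\qquad
G_a(x)=\sum_{b\notin\cA_{i(a)}}g_b(x_b).
\]
Because $f_m(u)\asymp\min(1,u^m)$,
\[
C^{-1}g_a(x_a)\one\{G_a>\delta^2\}\le F_a(x)\le Cg_a(x_a)\big(\one\{G_a>\delta^4\}+\delta^{2m}\big).
\]
Lemma~\ref{lem:lind} and (B2) give $EF_a(V)\le\tau^{o(1)}EF_a(Z)$ uniformly in $a$. Also $\sum_aEg_a(Z_a)\le1$ by \eqref{eq:norm}. Summing over $a$ and applying Lemma~\ref{lem:gauss},
\[
J(V;\delta^2)\le\tau^{o(1)}\{J(Z;\delta^4)+Q/\tau\}\le\tau^{o(1)}(\tau^{4cC_*-c_*}+\tau^{-1})Q.
\]
Choose $c<\min\{1,c_*/(4C_*+1)\}$. Then \eqref{eq:RJ} gives $R(\delta)\le\delta Q$ for large $n$. The remaining assertions follow from Theorem~\ref{thm:general} and the regularity of $q$ noted in Section~2.
\end{proof}

\section{Proofs for Section 4}

A third-order Taylor expansion shows that (B2) implies $\log Ee^{\pm KzV_a}\le K^2z^2/2+o(z^2)$. Since $|\cA|\le Md$, for each $K'$ there is a $K$ such that, for large $n$,
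\begin{equation}\label{eq:max}
\Pr\big(\max_a|V_a|>Kz\big)\le(d\tau)^{-K'}.
\end{equation}
By \eqref{eq:scales}, we may discard this event when checking (B1). We also use
\begin{equation}\label{eq:mills}
\bar\Phi(x)^{-1}\le C(1+x^+)e^{(x^+)^2/2},\qquad h_{HC}(p)\le\frac1p,\qquad |h_C(p)|\le\frac1{\min(p,1-p)}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cramer}]
Let $\psi(\theta)=\log Ee^{\theta S_i}$. For $|\theta|L\le\lambda_0/2$, the exponentially tilted $\xi_{ij}$ have uniformly bounded fourth moments. Hence $\psi'''=O(L)$ and $\psi''''=O(L^2)$ there. The equation $\psi'(\theta)=x$ has a root $\theta=x+O(x^2L)$, and $\Gamma_i(x)=x^2/2-\theta x+\psi(\theta)$. Taylor's formula gives the expansion of $\Gamma_i$, and $\Gamma_i'(x)=x-\theta$.

Under the tilted law, $S_i$ has mean $x$, variance $1+o(1)$ and Lyapunov ratio $O(L)$. By the Berry--Esseen theorem,
\[
\Pr(S_i>x)=e^{\psi(\theta)-\theta x}E_\theta[e^{-\theta(S_i-x)};S_i>x]
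=e^{\Gamma_i(x)-x^2/2}\Big\{\frac{1+o(1)}{x\sqrt{2\pi}}+O(L)\Big\}.
\]
Since $L=o(1/x)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sums}]
Use the scores $\pm S_i$. As $\log\tau\le z^2$, \eqref{eq:range} implies $zL\to0$. Then (B5) gives (B2), with $\Delta(K)=O(z^3L)$, and (B4) gives (B3).

(a) Condition (B1) follows from \eqref{eq:max} and \eqref{eq:mills}. Uniformly in $i$, $x_i\to\infty$, and $x_i=O(z)$ by the lower bound on the weights. Replacing $t$ by $(1\pm\delta)t$ changes $\bar\Phi(x_i)$ by a factor $1+o(1)$. It therefore changes $x_i$ by $o(1/x_i)$ and $\Gamma_i(x_i)$ by $o(1)$. Lemma~\ref{lem:cramer} gives
\[
\Lambda\{(1\pm\delta)t\}\sim\sum_iq(t/w_i)e^{\Gamma_i(x_i)}.
\]
Since $\Gamma_i(x_i)=O(z^3L)=o(\log\tau)$, this sum is at least $\tau^{-o(1)}Q$. It thus dominates the error $\delta Q$ in \eqref{eq:main}. The two sufficient conditions follow from the expansion of $\Gamma_i$.

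(b) Lemma~\ref{lem:cramer} gives $\Pr(\pm S_i>x)\ge\tau^{-o(1)}e^{-(x^+)^2/2}$ for $(\log\tau)^{1/4}\le x\le Kz$. Monotonicity extends this to all $x\le Kz$. Hence (B1) holds. The $P_i$ are uniform, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
First let $h=h_r$. Put $G(u)=\Pr(T^*>te^u)$, $\tilde G=\max(G,\tau^{-K})$ and $l=\log\tau$. We claim that
\begin{equation}\label{eq:lip}
|\log\tilde G(u)-\log\tilde G(0)|\le C_K|u|\qquad(u\in\mathbb R).
\end{equation}
For uniform $P$ and $v\le1$, $E\min(1,vP^{-r})$ is $O(v^{\min(1,\gamma)})$ if $r\ne1$, and equals $v\{1+\log(1/v)\}$ if $r=1$. Apply this with $v=w_i\sqrt\tau/t$, and use $\sum_iw_i\log(1/w_i)\le\log d$. Markov's inequality gives $G(-l/2)\le Cz^2/\sqrt\tau\to0$.

The inequality of \citet{Ehrhard} implies that $u\mapsto\Phi^{-1}\{\Pr(\Psi\le u)\}$ is concave when $\Psi$ is a convex function of a Gaussian vector. Here $\log T^*$ is convex, because each $\bar\Phi^{-r}$ is log-convex. So $y(u)=\Phi^{-1}\{1-G(u)\}$ is concave, nondecreasing and nonnegative on $[-l/2,\infty)$. For $u\ge-l/4$, concavity gives $y'(u)\le4y(u)/l$ almost everywhere. Where $G(u)\ge\tau^{-K}$, we also have $y(u)\le\sqrt{2Kl}$, and hence $-(\log G)'\le(1+y)y'\le C_K$. This proves \eqref{eq:lip} for $u\ge-l/4$. For $u<-l/4$, it follows from $\tilde G(0)\le\tilde G(u)\le1\le e^{4K|u|}\tilde G(0)$.

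Next, replace each argument $x$ of $\bar\Phi$ by $\chi(x)$. Here $\chi(x)=x$ for $x\le K_1z$, $\chi$ is constant beyond $K_1z+1$, and its first three derivatives are bounded by an absolute constant. For large $K_1$, \eqref{eq:max} and its Gaussian analogue show that this changes $T$ and $T^*$ only with probability at most $\tau^{-K}$. Since $|(\log\bar\Phi)^{(k)}(x)|\le C(1+x^+)^k$ for $k=1,2,3$, Lemma~\ref{lem:lind} applies to the modified statistics, with $\varphi_2=1$ and $\Delta=O(z^3L)\to0$. For fixed $m$ and $a$,
\[
Ef_m(e^aT/t)=\{1+o(1)\}Ef_m(e^aT^*/t)+O(\tau^{-K}).
\]
If $N$ is standard logistic, then $Ef_m(e^aT^*/t)=EG(N/m-a)$. By \eqref{eq:lip}, this differs from $\tilde G(0)$ by at most $(Ee^{C_K|N/m-a|}-1)\tilde G(0)+\tau^{-K}$. Finally, for $a=m^{-1/2}$ and $x>0$,
\[
f_{2m}(e^{-a}x)-2e^{-\sqrt m}f_m(e^{-a}x)\le\one\{x>1\}\le(1+e^{-\sqrt m})f_m(e^ax).
\]
Take $x=T/t$ and expectations. Letting $n\to\infty$ and then $m\to\infty$ gives $\Pr(T>t)=\{1+o(1)\}\tilde G(0)+O(\tau^{-K})$, as required.

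For $h_{HC}$ we have $|h_{HC}(p)-2/(\pi p)|\le1$. Its tail therefore lies between the tails for $h_1$ at $\pi(t\pm1)/2$, and \eqref{eq:lip} finishes the argument. The last two assertions follow from \eqref{eq:scales} and from $\Pr(T^*>t)\ge q(dt)$, which is at least $\tau^{-O(1)}$ in polynomial dimension.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:self}]
We truncate in the manner of \citet{Shao}. Here $z^2\asymp\log\tau$. Put $e_n=z/\sqrt n\to0$, $\lambda=e_n^{-5/6}$ and $\xi'_{ij}=\xi_{ij}\one\{|\xi_{ij}|\le\lambda\}$. Let $V_i$ be the centered and standardized version of $\sum_j\xi'_{ij}$, and use the scores $\pm V_i$. Their summands satisfy $z|\zeta_{aj}|=O(e_n^{1/6})$, which gives (B2). Truncation changes variances and correlations by $o(1)$ uniformly. Since $\rho^*$ is bounded below, (B3) holds with $\eps/2$.

Let $N_i=\#\{j:|\xi_{ij}|>\lambda\}$. The third-moment bound gives
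\[
EN_i\le Cn\lambda^{-3}=o(z^2),\qquad \sqrt n|E\xi'_{ij}|\le C\sqrt n\lambda^{-2}=o(z),\qquad E(\xi'_{ij})^4\le C\lambda=o(n/z^2).
\]
Fix $\eta\in(0,1/2)$ and $K'$. The binomial Chernoff bound and the lower-tail Bernstein inequality for nonnegative variables give, for large $n$,
\[
\Pr(N_i>\eta z^2)+\Pr\Big\{\sum_j(\xi'_{ij})^2<(1-\eta)n\Big\}\le e^{-K'z^2}.
\]
By the Cauchy--Schwarz inequality, the observations larger than $\lambda$ in absolute value contribute at most $\sqrt{N_i}$ to $|\hat S_i|$. Outside these events and the event in \eqref{eq:max}, we obtain $\hat S_i^2\le V_i^2+C\sqrt\eta\,z^2$ for all $i$. Letting $\eta\to0$ slowly proves (B1).

By \citet{JSW}, $\Pr(\hat S_i\ge x)/\bar\Phi(x)=1+O\{(1+x)^3/\sqrt n\}$ for $0\le x\le cn^{1/6}$, with constants depending only on $C_0$. The relevant quantiles are $O(z)=o(n^{1/6})$. So $\Lambda(t')\sim Q$ whenever $t'\sim t$, and Theorem~\ref{thm:main} applies.
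\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chi}]
Use the scores $u^\top S_i$, where $u$ ranges over a $(1/z)$-net of the unit sphere with at most $(3z)^\nu\le\tau^{o(1)}$ points. Condition (B2) holds with $\Delta(K)=O(z^3/\sqrt n)$, and (B4) gives (B3). The largest score in block $i$ is at least $\{1-1/(2z^2)\}\|S_i\|$. Outside the event in \eqref{eq:max}, therefore, $\|S_i\|^2\le\max_{a\in\cA_i}(V_a^+)^2+C$. Since $P_i\ge\bar\Phi(\|S_i\|)$, (B1) follows from \eqref{eq:mills}.

By \citet{FLS}, $\Pr(\|S_i\|>x)/\Pr(\chi_\nu^2>x^2)\to1$ for $0\le x=o(n^{1/6})$, uniformly over the distributions with given $\nu,\lambda_0,C_0$. Hence $\Lambda(t')\sim Q$ whenever $t'\sim t$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Verification of the Examples}

Consider uniform $p$-values, equal weights and $h_r$ with $r>1$, so that $\tau=1/Q$. For any event $B$ and $\eta\in(0,1)$, Markov's inequality applied to $\sum_iY_i\one\{Y_i\le\eta t\}$ gives
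\begin{equation}\label{eq:cluster}
\Pr(T>t)\le\Pr(B)+\sum_i\Pr(Y_i>\eta t,\,B^c)+\frac{\eta^{1-\gamma}}{1-\gamma}Q.
\end{equation}
So $\Pr(T>t)=o(Q)$ if the first two terms are $o(Q)$ for each fixed $\eta$.

\begin{proof}[Example~\ref{ex:rho}]
Write $Z_i=\sqrt\rho Z_0+\sqrt{1-\rho}N_i$, and fix $\rho'\in(\lim\rho^*,\rho)$.

For $r>1$, take $B=\{Z_0>\sqrt{2\rho'}z\}$. Then $\Pr(B)\le e^{-\rho'z^2}=o(Q)$, since $Q=e^{-\rho^*z^2}$. The event $\{Y_i>\eta t\}$ has probability $\eta^{-\gamma}Q/d$ and equals $\{Z_i>x\}$ with $x\sim\sqrt2z$. Given $Z_i$, the variable $Z_0$ is $N(\sqrt\rho Z_i,1-\rho)$. Hence $\Pr(B^c\mid Y_i>\eta t)\to0$, and \eqref{eq:cluster} applies.

For $r\le1$ we have $dt=t^{1/\rho^*}$. Define $x_0>0$ by $rx_0^2/2=(\log t)/\rho'$. Then $Y_i/t=o(1)$ uniformly on $\{Z_i\le x_0\}$. Given $Z_0=v$, the sum $t^{-1}\sum_iY_i\one\{Z_i\le x_0\}$ has mean
\[
\mu(v)=t^{-1}\int_{-\infty}^{x_0}\bar\Phi(x)^{-r}\phi_{1-\rho}(x-\sqrt\rho v)\,dx
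\]
and variance $o\{\mu(v)\}$, where $\phi_{\sigma^2}$ is the $N(0,\sigma^2)$ density. Since $T$ increases with $Z_0$, Chebyshev's inequality shows that
\[
\liminf\mu(v)>1\quad\text{implies}\quad\Pr(T>t)\ge\{1-o(1)\}\bar\Phi(v).
\]

For $r=1$, choose $v$ with $\bar\Phi(v)=(1-\eta)/(\rho t)$. Then $\sqrt\rho x_0-v\to\infty$. Using $1/\bar\Phi(x)\ge x/\phi_1(x)$ and the symmetry of the bivariate normal density,
\[
\mu(v)\ge\frac1{t\phi_1(v)}\int_0^{x_0}x\,\phi_{1-\rho}(v-\sqrt\rho x)\,dx\sim\frac{v}{\rho t\phi_1(v)}\to\frac1{1-\eta}.
\]
As $Q=1/t$ and $\eta$ is arbitrary, the lower limit is at least $1/\rho$.

For $r<1$, put $b=1-r(1-\rho)>\rho$ and $x^*=\sqrt\rho v/b$. Completing the square gives
\[
\frac{rx^2}2-\frac{(x-\sqrt\rho v)^2}{2(1-\rho)}=\frac{r\rho v^2}{2b}-\frac{b(x-x^*)^2}{2(1-\rho)}.
\]
Choose $v>0$ with $r\rho v^2/(2b)=(1+\eta)\log t$. For small $\eta$ we have $x^*<x_0$, and integration over $[x^*-1,x^*]$ gives $\mu(v)\ge ct^\eta$. Therefore
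\[
\Pr(T>t)\ge t^{-(1+\eta)\{1+(\gamma-1)/\rho\}-o(1)},\qquad\text{while}\qquad Q=t^{-1-(\gamma-1)/\rho^*}.
\]
The ratio diverges when $\eta$ is small enough.
\end{proof}

\begin{proof}[Example~\ref{ex:n}]
Let $D=n^{-1}\sum_jN_{0j}^2$. Given $D$, the $S_i$ are independent $N(0,D)$ variables. Put $I(s)=(s-1-\log s)/2$ and $H(s)=I(s)+a^2/(2s)$. The function $H$ decreases strictly up to its minimizer $s_1>1$, which solves $s_1^2-s_1=a^2$. Fix $s_0\in(1,s_1)$ and let $B=\{D>s_0\}$. Chernoff's bound gives $\Pr(B)\le e^{-nI(s_0)}$. Laplace's method with the gamma density of $D$ gives
\[
p_n:=\Pr(S_1>a\sqrt n)=e^{-nH(s_1)+o(n)},\qquad \Pr(S_1>a\sqrt n,\,B^c)=e^{-nH(s_0)+o(n)}.
\]
Set $Q=e^{-nI(s_0)/2}$ and $d=\lceil nQ/p_n\rceil$, and let $t$ solve $Q=d^{1-\gamma}t^{-\gamma}$. Since $H(s_1)>I(s_0)$, we have $d\to\infty$. Also $d\le\tau^{O(1)}$ and $\log(d\tau)\sim nH(s_1)\le na^2/2$.

For fixed $\eta$ and large $n$, $\Pr(Y_i>\eta t)=\eta^{-\gamma}Q/d<p_n$, so $Y_i>\eta t$ implies $S_i>a\sqrt n$. The second term in \eqref{eq:cluster} is then at most $Qe^{-n\{H(s_0)-H(s_1)\}+o(n)}=o(Q)$, and the first is at most $Q^2$.
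\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Carmona and Hu(2006)]{CH} Carmona, P. and Hu, Y. (2006). Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.
\bibitem[Chakraborty et al.(2025)]{CGSS} Chakraborty, P., Guo, F. R., Shedden, K. and Stoev, S. (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.
\bibitem[Chatterjee(2005)]{Chatterjee} Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.
\bibitem[Chernozhukov and Chetverikov(2026)]{CC} Chernozhukov, V. and Chetverikov, D. (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.
\bibitem[Chernozhukov et al.(2026)]{CCKK} Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
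\bibitem[Deng and Zhang(2020)]{DZ} Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. \emph{Ann. Statist.} 48.
\bibitem[Ehrhard(1983)]{Ehrhard} Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53.
\bibitem[Fan et al.(2007)]{FHY} Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? \emph{J. Amer. Statist. Assoc.} 102.
\bibitem[X. Fang et al.(2023)]{FLS} Fang, X., Liu, S.-H. and Shao, Q.-M. (2023). Cram\'er-type moderate deviation for quadratic forms with a fast rate. \emph{Bernoulli} 29.
\bibitem[Y. Fang et al.(2023)]{FCPT} Fang, Y., Chang, C., Park, Y. and Tseng, G. C. (2023). Heavy-tailed distribution for combining dependent $p$-values with asymptotic robustness. \emph{Statist. Sinica} 33.
\bibitem[Gui et al.(2025a)]{GJW} Gui, L., Jiang, Y. and Wang, J. (2025a). Aggregating dependent signals with heavy-tailed combination tests. \emph{Biometrika}; arXiv:2310.20460.
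\bibitem[Gui et al.(2025b)]{GMWW} Gui, L., Mao, T., Wang, J. and Wang, R. (2025b). Validity and power of heavy-tailed combination tests under asymptotic dependence. arXiv:2508.05818.
\bibitem[Jing et al.(2003)]{JSW} Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.} 31.
\bibitem[Liu et al.(2025)]{LMP} Liu, T., Meng, X.-L. and Pillai, N. S. (2025). A heavily right strategy for integrating dependent studies in any dimension. arXiv preprint.
\bibitem[Liu and Shao(2014)]{LS} Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. \emph{Ann. Statist.} 42.
\bibitem[Liu and Xie(2020)]{LX} Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. \emph{J. Amer. Statist. Assoc.} 115.
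\bibitem[Long et al.(2023)]{Long} Long, M., Li, Z., Zhang, W. and Li, Q. (2023). The Cauchy combination test under arbitrary dependence structures. \emph{Amer. Statist.} 77.
\bibitem[M\"uller and Scarsini(2000)]{MS} M\"uller, A. and Scarsini, M. (2000). Some remarks on the supermodular order. \emph{J. Multivariate Anal.} 73.
\bibitem[Nelson(1973)]{Nelson} Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12.
\bibitem[Ota(2026)]{Ota} Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.
\bibitem[Petrov(1975)]{Petrov} Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.
\bibitem[Qiu et al.(2025)]{QCS} Qiu, J., Chen, S. X. and Shao, Q.-M. (2025). Self-normalized Cram\'er type moderate deviation theorem for Gaussian approximation. \emph{Ann. Statist.} 53.
\bibitem[Shao(1997)]{Shao} Shao, Q.-M. (1997). Self-normalized large deviations. \emph{Ann. Probab.} 25.
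\bibitem[Vovk and Wang(2020)]{VW} Vovk, V. and Wang, R. (2020). Combining $p$-values via averaging. \emph{Biometrika} 107.
\bibitem[Wilson(2019)]{Wilson} Wilson, D. J. (2019). The harmonic mean $p$-value for combining dependent tests. \emph{Proc. Natl. Acad. Sci. USA} 116.
\bibitem[Yang and Xue(2026)]{YX} Yang, H. and Xue, L. (2026). Asymptotic theory for combining dependent $p$-values for global hypothesis testing. arXiv:2609.30744.
\end{thebibliography}

\end{document}
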